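# Hybrid projection methods for constrained monotone equations that may have no solution: convergence and the residual–cost trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid conjugate gradient projection method of Kumam et al. is known to satisfy $\liminf_k\|G(t_k)\|=0$ when $G$ is monotone, Lipschitz continuous and has a zero in the closed convex set $B\subseteq\mathbb R^n$. We obtain the same conclusion for uniformly continuous monotone $G$ under the condition $\inf_{x\in B}(1+\|x\|)\|G(x)\|=0$, and show that no sublinear weight can replace $1+\|x\|$.

We then study the residual that any method can guarantee. Suppose that $G$ is monotone with concave modulus of continuity $\omega$, and that some feasible point within distance $D$ of the start has residual at most $\delta$, where $0<\delta<\omega(D)/9$. Allow $N_n\to\infty$ evaluations, with $N_n^{1/n}\to b\in[1,\infty)$. As $n\to\infty$, the optimal worst-case residual equals $\inf_{h>0}\{\omega(h)+D\delta/(b^2h)\}$ up to a factor that, for fixed $b$, tends to one as $\delta/\omega(D)\to0$. For $L$-Lipschitz operators this quantity is $2\sqrt{LD\delta}/b$. The upper bound is deterministic, and the lower bound covers randomized methods.

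**KEYWORDS:** conjugate gradient method, evaluation complexity, global convergence, inconsistent equations, monotone operator, projection method

**MSC CLASSIFICATION:** 47H05; 65K05; 90C30; 90C60

## 1 | INTRODUCTION

Given a monotone operator $G:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $B\subseteq\mathbb R^n$, consider the system

$$G(t)=0,\qquad t\in B. \tag{1}$$

Such systems occur in equilibrium models and in signal recovery. If the data are noisy, (1) may have no solution, and the natural goal is a feasible point with small residual $\|G(t)\|$.

Many derivative-free methods for (1) rest on the hyperplane projection step of Solodov and Svaiter [1]. Kumam et al. [2] combined this step with a hybrid of the Hestenes–Stiefel and Dai–Yuan directions. Their main theorem gives $\liminf_k\|G(t_k)\|=0$ when $G$ is monotone and Lipschitz continuous and (1) is solvable. For related methods, Feng et al. [3] removed Lipschitz continuity, and Ibrahim et al. [4] also relaxed monotonicity to pseudomonotonicity. Optimal or nearly optimal residual bounds for solvable monotone problems appear in [5–7].

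Less is known without solvability. For $B=\mathbb R^n$ and $G=I-T$ with $T$ nonexpansive, the least residual is the norm of the infimal displacement vector of Pazy [8], and Park and Ryu [9] approximate this vector at dimension-free rates. With constraints, Combettes and Woodstock [10] replace an inconsistent system by a variational inequality. We know of no published result that determines the residual attainable in (1) when only an approximate solution exists.

This article proves two improvements of the theorem in [2].

First, for the unchanged method of [2], Lipschitz continuity can be relaxed to uniform continuity, and solvability to $\inf_{x\in B}(1+\|x\|)\|G(x)\|=0$. The growth of this weight is optimal (Theorems 1 and 2).

Second, we describe the trade-off between residual and cost. Let $G$ have a concave modulus of continuity $\omega$, and let some $x\in B$ satisfy $\|x-t_0\|\le D$ and $\|G(x)\|\le\delta$. Put

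$$\Phi_b:=\inf_{h>0}\Big\{\omega(h)+\frac{D\delta}{b^2h}\Big\},\qquad \kappa:=\sqrt{\frac{\delta}{\omega(D)}},\qquad a:=1-3\kappa, \tag{2}$$

and assume $0<\kappa<1/3$. With $N_n\to\infty$ evaluations and $N_n^{1/n}\to b\in[1,\infty)$, the optimal worst-case residual lies, as $n\to\infty$, between

$$\max\{a\Phi_b,\ \delta+\tfrac a2\Phi_b\}\qquad\text{and}\qquad\delta+\Phi_b$$

(Theorems 3–5). This identifies the leading term as $\kappa\to0$, including its constant, for every modulus and every exponential growth rate of the budget.

Section 2 states the algorithms and Section 3 analyzes them. Section 4 proves the lower bounds. Section 5 interprets the results for noisy signals, and Section 6 concludes.

## 2 | ALGORITHMS

Write $G_k:=G(t_k)$, $e_k:=\|G_k\|$ and $r_+:=\max\{r,0\}$. Let $P_B$ be the Euclidean projection onto $B$. It is firmly nonexpansive:

$$\langle P_Bx-P_By,\,x-y\rangle\ge\|P_Bx-P_By\|^2. \tag{3}$$

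The direction of [2] can be written as $d_0=-G_0$ and, for $k\ge1$,

$$d_k=-G_k+\beta_k\Big(d_{k-1}-\frac{\langle G_k,d_{k-1}\rangle}{e_k^2}G_k\Big),\qquad
\beta_k=\frac{(1-\theta_k)\langle G_k,y_{k-1}\rangle+\theta_ke_k^2}{\|d_{k-1}\|^2+\langle d_{k-1},y_{k-1}\rangle_+}, \tag{4}$$

where $y_{k-1}=G_k-G_{k-1}$ and $\theta_k=1-\langle G_k,d_{k-1}\rangle^2/(e_k^2\|d_{k-1}\|^2)\in[0,1]$. The first algorithm is that of [2], with zero tolerance.

**Algorithm 1**

- **Step 0.** Choose $t_0\in B$, $\sigma>0$, $\rho\in(0,1)$ and $\gamma\in(0,2)$. Set $k=0$.
- **Step 1.** Stop if $G_k=0$. Otherwise form $d_k$ by (4).
- **Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$-\langle G(t_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2. \tag{5}$$
- **Step 3.** Put $w_k=t_k+\alpha_kd_k$, $c_k=\langle G(w_k),t_k-w_k\rangle$ and $\zeta_k=c_k/\|G(w_k)\|^2$.
- **Step 4.** Put $t_{k+1}=P_B[t_k-\gamma\zeta_kG(w_k)]$, increase $k$ and return to Step 1.

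The second algorithm is designed for sharp constants. It uses the normalized step of the subgradient method and a Tikhonov term centered at an anchor $z$.

**Algorithm 2**

- **Step 0.** Choose $t_0\in B$, $h>0$, $s>0$, $\mu\ge0$, $z\in\mathbb R^n$ and an integer $N\ge1$. Set $k=0$.
- **Step 1.** Stop if $G_k=0$. Otherwise form $d_k$ by (4).
- **Step 2.** Of the two points $t_k+hd_k/\|d_k\|$ and $t_k-hG_k/e_k$, let $w_k$ be one that maximizes $\langle G(w),t_k-w\rangle$.
- **Step 3.** Put $m_k=G(w_k)+\mu(t_k-z)$. Stop if $m_k=0$.
- **Step 4.** Put $t_{k+1}=P_B[t_k-sm_k/\|m_k\|]$ and increase $k$. Stop if $k=N$; otherwise return to Step 1.

On stopping, Algorithm 2 returns the iterate with the smallest residual seen in Step 1. It uses at most $3N$ evaluations of $G$.

*Remark 1.* The guarantee for Algorithm 2 comes from the second trial point. The hybrid point is used only when it gives at least as good a separation.

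## 3 | CONVERGENCE ANALYSIS

We use the following assumptions.

- **A1.** $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.
- **A2.** $\|G(x)-G(y)\|\le\omega(\|x-y\|)$ for all $x,y\in\mathbb R^n$. Here $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$.
- **A3.** $\inf_{x\in B}(1+\|x\|)\|G(x)\|=0$.

Every uniformly continuous map on $\mathbb R^n$ satisfies A2 for some $\omega$. By concavity, $\omega$ is subadditive and $\omega(r)/r$ is nonincreasing. Assumptions A1 and A2 hold throughout this section; A3 is used only where stated.

*Remark 2.* Solvability of (1) implies A3, and the two are equivalent for bounded $B$. In general A3 is weaker: take $G(t)=-\min\{1,\exp(-t)\}$ and $B=[0,\infty)$.

### 3.1 | Algorithm 1 without solvability

**Lemma 1.** *As long as the vectors $G_k$ are nonzero, $\langle G_k,d_k\rangle=-e_k^2$ and $\|d_k\|\ge e_k$. For $k\ge1$, also $\|d_k\|\le e_k(2+e_k/e_{k-1})$.*

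*Proof.* The bracket in (4) is the component of $d_{k-1}$ orthogonal to $G_k$. This gives the first two claims, as in [2], and also $\|d_k\|\le e_k+|\beta_k|\|d_{k-1}\|$. The numerator of $\beta_k$ has absolute value at most $e_k(e_k+e_{k-1})$. Its denominator is at least $\|d_{k-1}\|^2\ge e_{k-1}\|d_{k-1}\|$. The last claim follows. □

By Lemma 1 and continuity, (5) holds for all small $\alpha>0$. Put $h_k:=\|t_k-w_k\|>0$. From (5) and A1,

$$\sigma h_k^2\le c_k\le\langle G_k,t_k-w_k\rangle\le e_kh_k. \tag{6}$$

In particular $G(w_k)\ne0$, so Algorithm 1 is well defined.

For $\varepsilon>0$, let $K:=3+\omega(2\varepsilon/\sigma)/\varepsilon$, let $\ell>0$ solve $\omega(\ell)+\sigma\ell=\varepsilon/K$, and put

$$H:=\min\{\varepsilon,\rho\ell\},\qquad M:=1+\frac{K+1}{\rho}\Big(\sigma+\frac{\omega(H)}H\Big).$$

**Lemma 2.** *Suppose that $e_k\ge\varepsilon$, and that $k=0$ or $e_{k-1}\ge\varepsilon$. Then $h_k\ge H$ and $\|G(w_k)\|\le Mh_k$.*

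*Proof.* Let $k\ge1$. Since $t_{k-1}\in B$, relation (6) gives

$$\|t_k-t_{k-1}\|\le\frac{\gamma c_{k-1}}{\|G(w_{k-1})\|}\le2h_{k-1}\le\frac{2e_{k-1}}\sigma.$$

Hence $e_k/e_{k-1}\le1+\omega(2e_{k-1}/\sigma)/e_{k-1}\le K-2$, and Lemma 1 yields $\|d_k\|\le Ke_k$. This last bound is trivial for $k=0$.

If $\alpha_k=1$, then $h_k\ge e_k\ge\varepsilon$. Otherwise (5) fails at $w'=t_k+(\alpha_k/\rho)d_k$, so

$$e_k^2=\langle G(w')-G_k,d_k\rangle-\langle G(w'),d_k\rangle\le\big(\omega(h_k/\rho)+\sigma h_k/\rho\big)Ke_k,$$

which forces $h_k\ge\rho\ell$. In both cases $h_k\ge H$ and

$$e_k\le h_k\max\Big\{1,\frac K\rho\Big(\sigma+\frac{\omega(H)}H\Big)\Big\}.$$

Finally, $\|G(w_k)\|\le e_k+\omega(h_k)\le e_k+h_k\omega(H)/H\le Mh_k$. □

**Lemma 3.** *Let $j\ge0$, and let $x\in B$ satisfy $\|t_j-x\|\le D$ and $\|G(x)\|\le\delta$, where*

$$4\delta(D+H)\le(2-\gamma)\sigma H^2. \tag{7}$$

*If $e_k\ge\varepsilon$ for $\max\{j-1,0\}\le k<j+N$, then*

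$$N\le\frac{2M^2D^2}{\gamma(2-\gamma)\sigma^2H^2}.$$

*Proof.* Let $j\le k<j+N$ and suppose that $\|t_k-x\|\le D$. The function $(D+h)/h^2$ decreases in $h$, and $h_k\ge H$. Thus (6) and (7) give $4\delta(D+h_k)\le(2-\gamma)c_k$. By A1,

$$\langle G(w_k),t_k-x\rangle\ge c_k+\langle G(x),w_k-x\rangle\ge c_k-\delta(D+h_k)\ge c_k-\frac{2-\gamma}4c_k.$$

Consequently,

$$\begin{aligned}\|t_{k+1}-x\|^2&\le\|t_k-x\|^2-2\gamma\zeta_k\langle G(w_k),t_k-x\rangle+\gamma^2\zeta_kc_k\\
&\le\|t_k-x\|^2-\frac{\gamma(2-\gamma)}2\frac{c_k^2}{\|G(w_k)\|^2}\\
&\le\|t_k-x\|^2-\frac{\gamma(2-\gamma)\sigma^2H^2}{2M^2},\end{aligned}$$

where the last step uses (6) and Lemma 2. By induction, this holds for all $j\le k<j+N$. Summing proves the claim. □

**Theorem 1.** *Let A1 and A2 hold, and suppose that Algorithm 1 does not stop at a solution.*

*(i) If A3 holds, then $\liminf_{k\to\infty}\|G_k\|=0$.*

*(ii) If $\omega(r)=Lr$, there is a constant $C=C(L,\sigma,\rho,\gamma)$ such that, for all $x\in B$ and $N\ge1$,*

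$$\min_{k<N}\|G_k\|\le C\Big(\|G(x)\|+\sqrt{\|x-t_0\|\,\|G(x)\|}+\frac{\|x-t_0\|}{\sqrt N}\Big).$$

*Proof.* (i) Otherwise there are $\varepsilon>0$ and $j\ge2$ with $e_k\ge\varepsilon$ for all $k\ge j-1$. We have $\|t_j-x\|+H\le(1+\|t_j\|+H)(1+\|x\|)$. So A3 provides $x\in B$ satisfying (7) with $D=\|t_j-x\|$ and $\delta=\|G(x)\|$. Lemma 3 then applies to every $N$, which is impossible.

(ii) Here $K$, $M$ and $H/\varepsilon$ depend only on $L,\sigma,\rho$. Take $\varepsilon=\min_{k<N}e_k$, $j=0$, $D=\|x-t_0\|$ and $\delta=\|G(x)\|$. If (7) holds, Lemma 3 gives $\varepsilon\le CD/\sqrt N$. If it fails, the resulting quadratic inequality in $\varepsilon$ gives $\varepsilon\le C(\delta+\sqrt{D\delta})$. □

Since $j\ge2$ in its proof, part (i) also holds for $t_0\notin B$. It therefore contains Theorem 1 of [2]. We next show that the weight in A3 has the least possible growth.

**Theorem 2.** *Let $\psi:[0,\infty)\to[1,\infty)$. Theorem 1(i) remains true with A3 replaced by*

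$$\inf_{x\in B}\psi(\|x\|)\|G(x)\|=0 \tag{8}$$

*if and only if $\liminf_{r\to\infty}\psi(r)/r>0$. If this lower limit is zero, there is a monotone $1$-Lipschitz $G$ satisfying (8) on $B=\mathbb R^3_+$ for which Algorithm 1, started at $0$ with any parameters, has $\|G_k\|=1$ for all $k$.*

*Proof.* If the lower limit is positive, then $\psi(r)\ge c(1+r)$ for some $c>0$, and (8) implies A3.

Suppose it is zero. Let $r_0=1$. For $j\ge1$ and $r_j\ge9r_{j-1}$, put

$$u_j=r_j(1,3^{-j}),\qquad q_j=r_j^{-1}(-1,3^{j+1}),\qquad x_j=(u_j+q_j,0)\in\mathbb R^3_+.$$

The norm $\|x_j\|$ depends continuously on $r_j$ and tends to infinity with it. We can therefore choose the $r_j$ successively so that $\psi(\|x_j\|)\le4^{-j}\|x_j\|$. Since $\|q_j\|\le4\cdot3^j/r_j$ and $\|x_j\|\le2r_j$,

$$\psi(\|x_j\|)\|q_j\|\le8(3/4)^j\to0. \tag{9}$$

The product $\langle q_i,u_j\rangle=(r_j/r_i)(3^{i-j+1}-1)$ equals $2$ for $i=j$. It is at most $0$ for $i<j$ and at most $1$ for $i>j$.

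The $q_j$ are bounded, so

$$f(u,v):=\max\{v+2,\ \sup_j\langle q_j,u\rangle\}$$

is finite and convex on $\mathbb R^2\times\mathbb R$. Let $G=I-\operatorname{prox}_f$. This map is monotone and $1$-Lipschitz, and $G(y+p)=p$ whenever $p\in\partial f(y)$; see [11]. As $f(u_j,0)=2=\langle q_j,u_j\rangle$, we get $G(x_j)=(q_j,0)$. Thus (9) gives (8).

Let $\mathbf n=(0,0,1)$. For $v\ge-2$ we have $\mathbf n\in\partial f(v\mathbf n)$, so $G(v\mathbf n)=\mathbf n$ for $v\ge-1$. Starting from $t_0=0$, induction gives $d_k=-\mathbf n$, $G(w_k)=\mathbf n$ and $t_{k+1}=P_B(-\gamma\alpha_k\mathbf n)=0$. Hence $G_k=\mathbf n$ for all $k$. □

### 3.2 | The residual attained by Algorithm 2

Fix $\omega$ and $D,\delta>0$. Let $\mathcal P_n$ be the class of triples $(G,B,t_0)$ in $\mathbb R^n$ such that A1 and A2 hold, $t_0\in B$, and

$$\|x-t_0\|\le D,\qquad\|G(x)\|\le\delta\qquad\text{for some }x\in B. \tag{10}$$

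The point $x$ is unknown to the method. The idea is to guess its Minty parameter $x+G(x)/\mu$ [12]. An error in this guess enters the estimate quadratically. The passage from an approximate monotonicity inequality to a residual bound is in the spirit of the Brøndsted–Rockafellar property of enlargements [13].

**Lemma 4.** *Let $x$ satisfy (10). Let $h>0$, $\xi\in(0,1/6]$, $s=\xi h$ and $N=\lceil(D/s)^2\rceil$. Assume one of the following:*

*(a) $b=1$ and $\mu=0$;*

*(b) $b\ge1$, $\mu=\delta/D$ and $\|x+G(x)/\mu-z\|\le2D/b$.*

*Then Algorithm 2 returns $\hat t\in B$ with*

$$\|G(\hat t)\|\le(1+6\xi)\Big(\delta+\omega(h)+\frac{D\delta}{b^2h}\Big). \tag{11}$$

*Proof.* We may assume that no $G_k$ vanishes. Whenever $\langle m_k,t_k-x\rangle>s\|m_k\|$, we have $m_k\neq0$ and $\|t_{k+1}-x\|^2<\|t_k-x\|^2-s^2$. This cannot happen for all $k<N$, since $Ns^2\ge D^2$. At the first index $k$ where it fails,

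$$\|t_k-x\|\le D,\qquad\langle m_k,t_k-x\rangle\le s\|m_k\|. \tag{12}$$

By A2, the second trial point in Step 2 ensures $\langle G(w_k),t_k-w_k\rangle\ge h(e_k-\omega(h))$. Put $q=G(x)+\mu(x-z)$. By A1,

$$\begin{aligned}\langle m_k,t_k-x\rangle&\ge h(e_k-\omega(h))+\langle G(x),w_k-x\rangle+\mu\langle t_k-z,t_k-x\rangle\\
&\ge h(e_k-\omega(h)-\delta)+\langle q,t_k-x\rangle+\mu\|t_k-x\|^2.\end{aligned}$$

In case (a), the last two terms sum to at least $-D\delta$. In case (b), $\|q\|\le2\delta/b$, and they sum to at least $-\|q\|^2/(4\mu)\ge-D\delta/b^2$.

In both cases, $\mu(t_k-z)=\mu(t_k-x)+q-G(x)$ has norm at most $4\delta$. So $\|m_k\|\le e_k+\omega(h)+4\delta$, and (12) gives

$$e_k-\omega(h)-\delta-\frac{D\delta}{b^2h}\le\xi\big(e_k+\omega(h)+4\delta\big).$$

Since $(1+4\xi)/(1-\xi)\le1+6\xi$, inequality (11) follows. □

We need two classical geometric facts. The second is a weak form of a theorem of Rogers [14].

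**Lemma 5.** *(i) Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^m$, $m\ge2$, and let $0<r\le1$. The probability that $\vartheta$ makes an angle at most $\arcsin r$ with a fixed nonzero vector lies between $r^{m-1}/(\pi m)$ and $r^{m-1}/2$.*

*(ii) For $n\ge2$ and $b\ge1$, the unit ball of $\mathbb R^n$ can be covered by at most $20n^3b^n\ln(5nb)$ balls of radius $1/b$.*

*Proof.* (i) The probability equals

$$\frac{r^{m-1}}{2I}\int_0^1\frac{y^{m-2}\,dy}{\sqrt{1-r^2y^2}},\qquad I:=\int_0^1\frac{y^{m-2}\,dy}{\sqrt{1-y^2}}\le\frac\pi2.$$

The first integral lies between $1/m$ and $I$.

(ii) By volume comparison, the unit ball has a $1/(2nb)$-net $Y$ with $|Y|\le(5nb)^n$. Put $r=(1-1/n)/b$. By (i), a random segment $[0,\vartheta]$ passes within $r$ of a given point of $Y$ with probability at least $b^{1-n}/(9n)$. By the union bound, there are $\lceil9n^2b^{n-1}\ln(5nb)\rceil$ such segments with every point of $Y$ within $r$ of one of them.

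Cut each segment into $\lceil nb\rceil$ equal pieces and take their midpoints as centers. Every point of the ball is within $1/(2nb)+r+1/(2nb)=1/b$ of a center. The number of centers satisfies the stated bound. □

**Theorem 3.** *Let $n\ge2$, $b\ge1$, $h>0$, $\xi\in(0,1/6]$ and $N=\lceil D^2/(\xi h)^2\rceil$. There is a deterministic method that returns a feasible point satisfying (11) on every problem in $\mathcal P_n$. It uses at most $3N$ evaluations if $b=1$, and at most $60Nn^3b^n\ln(5nb)$ evaluations if $b>1$.*

*Proof.* For $b=1$, apply Lemma 4(a). For $b>1$, put $\mu=\delta/D$. The point $x+G(x)/\mu$ lies in the ball of radius $2D$ about $t_0$. Cover this ball by balls of radius $2D/b$ using Lemma 5(ii). Run Algorithm 2 from $t_0$ with each center as anchor, and keep the best output. Lemma 4(b) applies to at least one run. □

## 4 | LOWER BOUNDS ON SOME WORST-CASE TEST PROBLEMS

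A *method with budget $N$* knows $B,t_0,\omega,D,\delta$. It evaluates $G$ at no more than $N$ adaptively chosen points of $\mathbb R^n$ and returns a point of $B$. It may be randomized, and all other computation is free.

We follow the classical strategy of hiding a local modification of the problem [15]. The difficulty is to confine the modification while preserving both monotonicity and the modulus $\omega$. We do this with an infimal convolution of Hopf–Lax type.

Recall (2), and assume $n\ge3$ and $\kappa<1/3$. Replacing $h$ by $h/c$ in (2) and using concavity gives

$$\Phi_b/c\le\Phi_{cb}\le\Phi_b\qquad(c\ge1). \tag{13}$$

Write $t=(u,v)\in\mathbb R^{n-1}\times\mathbb R$, and take $B=\{v\ge0\}$ and $t_0=0$. Let $P$ be the projection onto the ball $\{\|u\|\le D\}$. For $\|u^*\|=D$, $b\ge1$ and $\lambda>0$, define

$$\begin{aligned}E&:=\inf_{h>0}\Big\{a\omega(h)+\frac{\lambda D^2}{b^2h}\Big\},&\Gamma_0(v)&:=\big(E-a\omega((-v)_+)\big)_+,\\
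\Psi(p,v)&:=\inf_{h>0}\Big\{a\omega((v+h)_+)+\frac{\lambda\|p-u^*\|^2}h\Big\},\quad&\Gamma(p,v)&:=\min\{\Gamma_0(v),\Psi(p,v)\}.\end{aligned}$$

The function $\Gamma_0$ does not depend on $u^*$, and it equals $E$ for $v\ge0$.

**Lemma 6.** *(i) $\Gamma(u^*,0)=0$.*

*(ii) If $\|p-u^*\|\ge D/b$, then $\Gamma(p,v)=\Gamma_0(v)$ for all $v\in\mathbb R$.*

*(iii) For all $(p,v)$, $(p',v')$ and $\tau>0$,*

$$\Gamma(p,v)-\Gamma(p',v')\le\frac{\lambda\|p-p'\|^2}\tau+a\omega((v-v'+\tau)_+).$$

*Proof.* (i) We have $\Psi(u^*,0)=\inf_{h>0}a\omega(h)=0$ and $\Gamma_0\ge0$.

(ii) Since $h\le(v+h)_++(-v)_+$, subadditivity gives $\omega((v+h)_+)\ge\omega(h)-\omega((-v)_+)$. Hence $\Psi(p,v)\ge E-a\omega((-v)_+)$. As $\Psi\ge0$, we obtain $\Psi(p,v)\ge\Gamma_0(v)$.

(iii) For $h'>0$, use $h=h'+\tau$ in the infimum defining $\Psi(p,v)$. We have

$$\frac{\|p-u^*\|^2}{h'+\tau}\le\frac{\|p'-u^*\|^2}{h'}+\frac{\|p-p'\|^2}\tau,\qquad(v+h)_+\le(v'+h')_++(v-v'+\tau)_+,$$

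the first by the Cauchy–Schwarz inequality. Subadditivity and the infimum over $h'$ prove the claimed inequality for $\Psi$. It also holds for $\Gamma_0$, because $\Gamma_0(v)-\Gamma_0(v')\le a\omega((v-v')_+)$. It therefore holds for their minimum. □

Consider two points $(u,v)$ and $(u',v')$ at distance $r>0$. Put $p=Pu$ and $p'=Pu'$, and let $\Delta$ denote the difference of a quantity at the two points. Then $\|\Delta p\|\le\min\{r,2D\}$. Since $\min\{r,D\}/D\le\omega(r)/\omega(D)$,

$$\frac\delta D\min\{r,D\}\le\kappa^2\omega(r),\qquad\frac\delta D\|\Delta p\|\le2\kappa^2\omega(r). \tag{14}$$

If $v'>v$, take $\tau=v'-v$ in Lemma 6(iii). By symmetry, in all cases

$$\Delta\Gamma\,\Delta v\ge-\lambda\|\Delta p\|^2. \tag{15}$$

Taking $\tau=\kappa r$ instead gives

$$|\Delta\Gamma|\le\frac{\lambda\|\Delta p\|}\kappa+a(1+\kappa)\omega(r). \tag{16}$$

We now define two families of problems indexed by $u^*$.

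**Problem 1.** Let $\lambda=\delta/D$ and

$$G(u,v)=\big(\lambda Pu,\ \Gamma(Pu,v)\big).$$

**Problem 2.** Let $\lambda=\delta/(2D)$, $\eta=\delta/(\sqrt2D)$ and

$$G(u,v)=\big(\eta Pu,\ Q(Pu,v)+\Gamma(Pu,v)\big),\qquad Q(p,v):=\eta\,P_{[D,2D]}(2D-\|p\|+v).$$

In each problem, let $G^\circ$ be the operator obtained by replacing $\Gamma$ with $\Gamma_0$. It does not depend on $u^*$.

**Lemma 7.** *Both problems belong to $\mathcal P_n$. On $B$, we have $\|G^\circ\|\ge a\Phi_b$ in Problem 1 and $\|G^\circ\|\ge\delta+\frac a2\Phi_b$ in Problem 2.*

*Proof.* In Problem 1, relations (3) and (15) give $\lambda\langle\Delta p,\Delta u\rangle+\Delta\Gamma\,\Delta v\ge0$, which is A1. By (14) and (16),

$$\|\Delta G\|\le\big(2\kappa^2+2\kappa+a(1+\kappa)\big)\omega(r)=(1-\kappa^2)\omega(r),$$

which gives A2. Lemma 6(i) shows that $\|G(u^*,0)\|=\delta$, so (10) holds. On $B$, $\|G^\circ\|\ge E\ge a\Phi_b$.

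In Problem 2, the projection onto $[D,2D]$ is nondecreasing and $1$-Lipschitz. Therefore

$$\Delta Q\,\Delta v\ge-\eta\,(\|\Delta p\|-|\Delta v|)_+|\Delta v|\ge-\frac\eta4\|\Delta p\|^2.$$

Since $\lambda+\eta/4\le\eta$, relations (3) and (15) again give A1. Also $|\Delta Q|\le\eta\min\{\sqrt2r,D\}\le\kappa^2\omega(r)$ by (14). Together with (14) and (16), this yields

$$\|\Delta G\|\le\big(\sqrt2\kappa^2+\kappa^2+\kappa+a(1+\kappa)\big)\omega(r)\le\omega(r).$$

The vector $G(u^*,0)=(\eta u^*,\eta D)$ has norm $\delta$, so (10) holds. For $v\ge0$ we have $Q(p,v)\ge\eta(2D-\|p\|)$, and hence

$$\|G^\circ(u,v)\|\ge\frac{\eta\|p\|+Q(p,v)+E}{\sqrt2}\ge\delta+\frac E{\sqrt2}.$$

Finally, $E\ge a\Phi_{\sqrt2b}\ge a\Phi_b/\sqrt2$ by (13). □

**Theorem 4.** *Let $n\ge3$, $b\ge1$ and $0<\delta<\omega(D)/9$. For every method with budget $N$, there is a problem in $\mathcal P_n$, with $B$ a half-space, on which the output satisfies*

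$$\|G(\hat t)\|\ge\max\{a\Phi_b,\ \delta+\tfrac a2\Phi_b\}$$

*with probability at least $1-\frac12(N+1)b^{2-n}$.*

*Proof.* Use the family with the larger bound in Lemma 7, and draw $u^*$ uniformly from the sphere of radius $D$. Fix the random choices of the method and run it on $G^\circ$. Its queries and output form at most $N+1$ points $(u_i,v_i)$, none of which depends on $u^*$.

If $\|Pu_i-u^*\|<D/b$, then $Pu_i\ne0$ and its angle with $u^*$ is at most $\arcsin(1/b)$. By Lemma 5(i) with $m=n-1$, this occurs for some $i$ with probability at most $\frac12(N+1)b^{2-n}$.

Outside this event, Lemma 6(ii) shows that $G=G^\circ$ at all these points. By induction on the queries, the runs on $G$ and $G^\circ$ coincide, and $G(\hat t)=G^\circ(\hat t)$. Lemma 7 gives the residual bound. Averaging over the random choices of the method shows that some fixed $u^*$ has the stated property. □

*Remark 3.* The proof uses only $\{(u,0):\|u\|\le D\}\subseteq B\subseteq\{v\ge0\}$. After a translation, it applies to $B=\mathbb R^n_+$ with $t_0=(D,\dots,D,0)$.

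Let $R_n(N)$ be the infimum, over methods with budget $N$, of $\sup_{\mathcal P_n}\mathbb E\|G(\hat t)\|$.

**Theorem 5.** *Fix $\omega$, $D>0$ and $0<\delta<\omega(D)/9$. If $N_n\to\infty$ and $N_n^{1/n}\to b\in[1,\infty)$, then*

$$\max\{a\Phi_b,\ \delta+\tfrac a2\Phi_b\}\le\liminf_{n\to\infty}R_n(N_n)\le\limsup_{n\to\infty}R_n(N_n)\le\delta+\Phi_b.$$

*The ratio of the upper bound to the lower bound is at most $(1+b\kappa/2)/(1-3\kappa)$.*

*Proof.* For $b'>b$ we have $(N_n+1)(b')^{2-n}\to0$. Apply Theorem 4 with $b'$, and let $b'\downarrow b$ using (13). This proves the lower bound.

For the upper bound, fix $h$ and $\xi$. Take $b'=1$ if $b=1$, and $b'\in(1,b)$ otherwise. For large $n$, the method of Theorem 3 with parameter $b'$ uses at most $N_n$ evaluations. Hence $\limsup_nR_n(N_n)$ is at most the right side of (11) with $b'$ in place of $b$. Let $\xi\to0$ and $b'\to b$, and take the infimum over $h$.

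It remains to bound the ratio. For $h\le D$,

$$\omega(h)+\frac{D\delta}h\ge\frac{h\omega(D)}D+\frac{D\delta}h\ge\frac{2\delta}\kappa.$$

For $h\ge D$, we have $\omega(h)\ge\delta/\kappa^2\ge2\delta/\kappa$. Thus $\Phi_b\ge\Phi_1/b\ge2\delta/(b\kappa)$, and so $(\delta+\Phi_b)/(a\Phi_b)\le(1+b\kappa/2)/a$. □

*Remark 4.* For $\omega(r)=Lr^\nu$ with $0<\nu\le1$,

$$\Phi_b=(1+\nu)L^{1/(1+\nu)}\Big(\frac{D\delta}{\nu b^2}\Big)^{\nu/(1+\nu)}.$$

In the Lipschitz case, $\Phi_b=2\sqrt{LD\delta}/b$. So no method with a subexponential budget can improve the order of the square-root term in Theorem 1(ii) as $\delta\to0$.

In the same case, let $\delta<\varepsilon<2a\sqrt{LD\delta}$, and let $N_n(\varepsilon)$ be the least budget that guarantees residual at most $\varepsilon$ with probability at least $1/2$. Theorems 3 and 4 give

$$\frac{2a\sqrt{LD\delta}}\varepsilon\le\liminf_{n\to\infty}N_n(\varepsilon)^{1/n}\le\limsup_{n\to\infty}N_n(\varepsilon)^{1/n}\le\frac{2\sqrt{LD\delta}}{\varepsilon-\delta}.$$

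## 5 | APPLICATION TO NOISY SIGNAL MODELS

Suppose that a signal $\tilde t\in B$ with $\|\tilde t-t_0\|\le D$ is observed through a monotone $L$-Lipschitz map $F$. Clipping and soft thresholding are examples; see [10] for related models. If the observation $y$ satisfies $\|y-F(\tilde t)\|\le\delta$, then $G=F-y$ satisfies (10), although it may have no zero in $B$.

With $\mu=0$ and $h=\sqrt{D\delta/L}$, Lemma 4 shows that Algorithm 2 finds $\hat t\in B$ with

$$\|F(\hat t)-y\|\le(1+6\xi)\big(\delta+2\sqrt{LD\delta}\big)$$

in at most $3\lceil LD/(\xi^2\delta)\rceil$ evaluations, whatever the signal length.

Problem 1 is a model of this kind, with $F=G$, $y=0$ and $\tilde t=(u^*,0)$. Hence, as $\delta/(LD)\to0$, the constant $2$ is optimal among methods that access a general $F$ through subexponentially many evaluations. These statements concern the data misfit, not the distance to $\tilde t$.

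## 6 | CONCLUSIONS

The convergence theorem of [2] extends to uniformly continuous monotone operators satisfying A3, and the linear weight in A3 is optimal. When only an approximate solution is assumed, Algorithm 2, run from a net of anchors when the budget is exponential, attains the optimal high-dimensional residual to leading order as $\delta/\omega(D)\to0$. For fixed $\delta<\omega(D)/9$, Theorem 5 determines the excess over $\delta$ within the factor $2/(1-3\kappa)$, uniformly in $b$. The exact value for fixed $\delta$ remains open.
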